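# The asymptotic minimax error ratio of sparse linear discriminant analysis with a fixed or growing number of classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ equally likely normal classes in $\mathbb R^p$ with an unknown common covariance matrix and $n/K$ observations per class. We measure a rule by the ratio of its misclassification rate to the Bayes rate. Suppose that every pairwise discriminant direction has at most $s$ nonzero coordinates and every squared Mahalanobis distance is at most $M$. Put $S=s\log(p/s)$. Assume that $s,\ p/s,\ M\to\infty$, $2\le K\le p$, $M\ge25\log K$ and $M^2(K+M)=o(n)$. We prove that, when $(K+M)S/n$ is bounded, the minimax expected ratio equals
$$\max\left\{\frac1{2\Phi(-\sqrt{KS/n})},\ \exp\frac{(2K+M)S}{4n}\right\}+o(1).$$
Uniform asymptotic optimality is possible if and only if $(K+M)S/n\to0$. The rule attaining the limit is randomized and uses an exhaustive search. The proof rests on an inequality valid for all $K$ and $p$: a linear reduction of the data multiplies the multiclass Bayes rate by no more than the largest factor by which it multiplies a two-class Bayes rate.

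## 1 Introduction

Linear discriminant analysis (LDA) is often applied to well separated classes. The Bayes rate $R_{OPT}$ is then small, and a small additive excess error says little about a rule $T$. Shao et al. (2011) and Cai and Liu (2011) therefore studied the ratio $R_T/R_{OPT}$, and gave conditions under which it tends to one for two classes. Luo and Qi (2015) took up the problem for $K$ classes, where neither error has a closed form. Their bound on $R_T/R_{OPT}-1$ contains a factor $K^2$ and the square root of an estimation error. For their linear programming rule it vanishes only if $n$ is much larger than $K^9\log p$.

Later work has mainly used other criteria. Cai and Zhang (2019) found the two-class minimax excess error, up to a factor $e^{o(M)}$ when the squared distance $M$ diverges. Mai, Yang and Zou (2019) proved consistency of a sparse multiclass rule. Bing, Li and Wegkamp (2024) bounded the additive excess error for growing $K$. Abramovich and Pensky (2019) and Moryoussef and Kipnis (2026) studied the signal strength needed to classify accurately among many classes. For general distributions, Beygelzimer, Langford and Ravikumar (2009) reduced multiclass to binary classification at the cost of a constant factor in additive regret. To our knowledge, the best attainable limit of the multiclass ratio has not been determined.

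In this paper we determine it for sparse discriminant directions, under the growth conditions in the abstract. We first prove that the multiclass ratio of a linear reduction is at most its worst two-class ratio. We then give a sample version. Arbitrary pairwise directions with bounded worst ratio $\rho$ can be combined into a randomized linear rule with ratio at most $\rho+o_p(1)$, using $m\gg M^2$ further observations per class. This holds for every sequence $K$. Finally, we construct directions with the best possible $\rho$ and prove a matching lower bound for all rules.

Section 2 gives the notation and assumptions. Section 3 contains the comparison inequalities, and Section 4 the calibrated rule. The minimax theorem is in Section 5, and Section 6 discusses its limitations. All proofs are in Appendix A.

## 2 LDA and the minimax error ratio

We write $|\cdot|$ for the Euclidean norm, $|v|_\Omega^2=v^T\Omega v$, and $\|v\|_0$ for the number of nonzero coordinates. The standard normal density and distribution function are $\phi$ and $\Phi$. The letter $C$ denotes an absolute constant. A *distance matrix* is a matrix $(|\nu_i-\nu_j|^2)$ formed from $K$ points in a Euclidean space. Sums of distance matrices are distance matrices.

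Class $k$ has distribution $N_p(\mu_k,\Sigma)$ and prior probability $1/K$, with $\Sigma$ positive definite. Let
$$\delta_{ji}=\mu_j-\mu_i,\qquad \beta_{ji}=\Sigma^{-1}\delta_{ji},\qquad M_{ij}=\delta_{ji}^T\Sigma^{-1}\delta_{ji},\qquad Q(D)=\Phi(-\sqrt D/2).$$
The Bayes rate for classes $i$ and $j$ alone is $Q(M_{ij})$. If only $b^Tx$ is observed, it is $Q(M_{ij}(b))$, where
$$M_{ij}(b)=(b^T\delta_{ji})^2/(b^T\Sigma b).$$

Rules may be randomized. The conditional misclassification rate $R_T(\mathbf X)$, given the training sample $\mathbf X$, averages over the new observation and the randomization.

Fix $c_1\ge0$. Let $\Theta$ consist of all $(\mu_1,\dots,\mu_K,\Sigma)$ such that
$$\|\beta_{ji}\|_0\le s,\qquad c_1\le M_{ij}\le M\qquad\text{for all }i\ne j.$$
The supports may differ between pairs, and the eigenvalues of $\Sigma$ are unrestricted.

**Definition 1.** With $n/K$ observations per class, the *minimax error ratio* is
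$$\mathcal R_n=\inf_T\sup_\Theta\frac{E\,R_T(\mathbf X)}{R_{OPT}}.$$
A sequence of rules is *uniformly asymptotically optimal* if $R_T(\mathbf X)/R_{OPT}\to1$ in probability, uniformly over $\Theta$.

The following condition is needed only in Section 5.

**Condition 1.** As $n\to\infty$, we have $s\to\infty$, $p/s\to\infty$, $M\to\infty$ and
$$2\le K\le p,\qquad M\ge25\log K,\qquad M^2(K+M)/n\to0.$$

Here $M$ is only an upper bound, so $\Theta$ contains configurations with close classes. Some lower bound on $M/\log K$ is necessary for our formula. If $M=o(\log K)$, then $R_{OPT}\to1$ and every rule is asymptotically optimal (see A.4).

## 3 Upper bounds for the error ratio

For a matrix $B$ with $p$ rows, let $R_B$ be the Bayes rate when only $B^Tx$ is observed. Let $M_{ij}(B)$ be the squared Mahalanobis distances in this reduced problem.

**Theorem 3.1.** *For every $K\ge2$, every $p$, and all $\mu_1,\dots,\mu_K$, $\Sigma$ and $B$,*
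$$\frac{R_B}{R_{OPT}}\le\max_{i\ne j}\frac{Q(M_{ij}(B))}{Q(M_{ij})}.$$

For estimated rules we need a version that tolerates errors in the scores.

**Theorem 3.2.** *Let $T$ select a largest coordinate of a score vector $(W_1,\dots,W_K)$. Suppose that this vector is normal under each class, with a covariance matrix that does not depend on the class, and that $D_{ij}=\operatorname{Var}(W_i-W_j)>0$ for $i\ne j$. Suppose that, for some $\eta\ge0$, some distance matrix $F$ and all $i\ne j$,*
$$E(W_i-W_j\mid\text{class }i)\ge D_{ij}/2-\eta,\qquad M_{ij}\le D_{ij}+F_{ij}.$$
*Then*
$$\frac{R_T}{R_{OPT}}\le\max_{i\ne j}\frac{\Phi\big(-\sqrt{D_{ij}}/2+\eta/\sqrt{D_{ij}}\big)}{Q(D_{ij}+F_{ij})}.$$

**Remark 1.**

1. Theorem 3.1 is an equality for $K=2$. It does not follow from a union bound, since $K^{-1}\sum_{i\ne j}Q(M_{ij})$ can exceed $R_{OPT}$ by a factor of order $K$.
2. The proof bounds $R_{OPT}$ from below by a sum over a forest on the classes, as in Hunter's (1976) inequality. Our forest depends on the observation. It is chosen by a partition along outward normals, an idea related to Nazarov's (2003) bounds on Gaussian surface area. We also use Mourtada's (2023) comparison theorem, which implies that the Bayes rate is monotone in the pairwise distances.

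## 4 Calibrated LDA

Let $b_{ij}$, $i<j$, be nonzero directions supplied by any two-class method. Their worst ratio is
$$\rho=\max_{i<j}\frac{Q(M_{ij}(b_{ij}))}{Q(M_{ij})}.$$
By Theorem 3.1, the Bayes rule on their span has ratio at most $\rho$. That span may have too large a dimension for the classic LDA to be fitted in it. We therefore use the following construction.

Take a calibration sample, independent of the directions, with $m\ge2$ observations per class. Let $\bar y_k$ be its class means and $\widehat\Sigma$ its unbiased pooled covariance matrix. Scale each direction so that $b_{ij}^T\widehat\Sigma b_{ij}=1$, and let $B$ have these columns. For an integer $L\ge1$, a number $u\ge\log K$ and a sufficiently large absolute constant $C_0$, put
$$\lambda=C_0\left\{\Big(\frac um\Big)^{1/2}+\Big(\frac u{Km}\Big)^{1/4}\right\},\qquad \lambda_l=2^{l+1}L\lambda .$$
For $1\le k\le K$ and $1\le l\le L$, let $\theta_k^l$ solve the lasso problem
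$$\min_{\|\theta\|_1\le1/\lambda}\ \tfrac12\theta^TB^T\widehat\Sigma B\theta-\theta^TB^T(\bar y_k-\bar y_1)+\lambda_l\|\theta\|_1.\tag{4.1}$$
Define
$$\gamma_k^l=B\theta_k^l,\qquad \bar\gamma_k=\frac1L\sum_{l=1}^L\gamma_k^l,\qquad \eta=\max\Big\{\lambda,\ \max_k\frac1L\sum_{l=1}^L\lambda_l\|\theta_k^l\|_1\Big\}.$$
Independently of the new observation $x$, draw a centered normal vector $\xi$ with
$$\operatorname{Cov}(\xi_j,\xi_k)=\frac1L\sum_{l=1}^L(\gamma_j^l-\bar\gamma_j)^T\widehat\Sigma(\gamma_k^l-\bar\gamma_k)+\eta\,1\{j=k\}.$$
The rule $T_{CAL}$ selects the class with the largest score
$$W_k=\bar\gamma_k^T\Big(x-\frac{\bar y_k+\bar y_1}2\Big)+\xi_k.$$
Write $R_{CAL}$ for its misclassification rate given the directions and the calibration sample. In this section $M$ is any number with $M\ge\max(1,\max_{i,j}M_{ij})$.

**Theorem 4.1.** *Fix the directions, and suppose that $\varepsilon=8(L^{-1}\log\rho+2^L\lambda\sqrt M)\le1$. Then, with probability at least $1-e^{-u}$,*
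$$R_{CAL}/R_{OPT}\le\rho\,e^{21\sqrt\varepsilon}.$$

**Theorem 4.2.** *Suppose that $M^2/m\to0$ and $\rho=O_p(1)$, with $K$ and $p$ arbitrary. For choices of $u$ and $L$ depending only on $(K,m,M)$,*
$$R_{CAL}/R_{OPT}\le\rho+o_p(1).$$

**Remark 2.**

1. These theorems require no sparsity, eigenvalue bound or minimum separation. The calibration consists of $KL$ convex programs.
2. The program (4.1) makes every residual nearly uncorrelated with every direction, in the spirit of multicalibration (Hébert-Johnson et al., 2018). Averaging over penalties makes the residuals nearly orthogonal to the fitted vectors as well, by the energy argument familiar from regularity lemmas. The noise $\xi$ restores the variance removed by averaging. These last two steps are what preserve the exact value of $\rho$.

## 5 Minimax sparse LDA

We first bound the squared distance lost in estimating each direction.

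**Theorem 5.1.** *Suppose that Condition 1 holds and $(K+M)S/n$ is bounded, where $S=s\log(p/s)$. From $n_1\sim n/K$ observations per class one can construct randomized directions $b_{ij}$ with the following property. Uniformly over $\Theta$, with probability at least $1-Ce^{-M}$,*
$$M_{ij}(b_{ij})\ge M_{ij}-\frac{2(2K+M_{ij})S}{n}-o(1)\qquad\text{for all }i<j.$$

Calibrating these directions on a vanishing fraction of the sample gives an asymptotically minimax rule. This is our main result.

**Theorem 5.2.** *Suppose that Condition 1 holds. Put $\tau_n=4KS/n$ and $D_n=\max(c_1,\tau_n)$.*

*(a) If $(K+M)S/n$ is bounded, then*
$$\mathcal R_n=\max\left\{\frac{Q(D_n-\tau_n)}{Q(D_n)},\ \exp\frac{(2K+M)S}{4n}\right\}+o(1).\tag{5.1}$$

*(b) If $(K+M)S/n\to\infty$, then $\mathcal R_n\to\infty$.*

*(c) A uniformly asymptotically optimal rule exists if and only if $(K+M)S/n\to0$.*

*The same conclusions hold if the eigenvalues of $\Sigma$ are restricted to $[1/c_0,c_0]$ for a fixed $c_0>1$.*

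**Remark 3.**

1. Taking $c_1=0$ gives the formula in the abstract. The number of classes enters (5.1) only through the class size $n/K$.
2. The two terms correspond to different least favorable configurations. The first comes from a close pair whose mean difference is partly undetectable. The second comes from a pair at almost the largest permitted distance, with an undetectable perturbation of the covariance matrix as well.
3. For example, let $c_1=0$ and $n\sim KS$. The limit is $1/\{2\Phi(-1)\}\approx3.15$ until $M/K$ reaches about $2.59$. Beyond this point, for bounded $M/K$, the ratio is $\exp\{1/2+M/(4K)\}+o(1)$.

## 6 Discussion

Under Condition 1, the minimax ratio is governed by the hardest pair of classes, with no further cost for combining the pairs. Theorem 4.2 applies to arbitrary directions, so it also transfers two-class guarantees under other structural assumptions, provided they hold simultaneously for all pairs.

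Our proofs use normality, a common covariance matrix and equal prior probabilities. The directions of Theorem 5.1 require a search over all supports, and we do not know whether (5.1) is attainable in polynomial time. We have not shown that randomization is needed, or determined the order of the remainder in (5.1).

## Appendix A: Proofs of theorems

Symbols introduced in a proof are local to that proof.

### A.1 Two lemmas

**Lemma A.1.** *The function $\psi=-\log Q$ is increasing and concave, with $\psi'\ge1/8$ and $\psi'(D)\to1/8$ as $D\to\infty$. For $D,t,x,y\ge0$,*
$$Q(D)\le Q(D+t)\,e^{\sqrt t/2+t/8},\qquad \Phi(-x+y)\le\Phi(-x)\,e^{y(x+1)}.$$

*Proof.* The normal hazard $h(x)=\phi(x)/\Phi(-x)$ is increasing, and $x<h(x)\le x+1$ for $x\ge0$. With $x=\sqrt D/2$ we have $\psi'(D)=h(x)/(8x)$. Moreover, $x/h(x)=\int_0^\infty e^{-v-v^2/(2x^2)}dv$ increases to one. This proves the claims about $\psi$. Concavity gives $\psi(D+t)-\psi(D)\le\int_0^{\sqrt t/2}h$, which yields the first inequality. The second follows from $\int_{x-y}^xh\le yh(x)$. ∎

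Let $R(D)$ be the Bayes rate of $K$ classes whose squared Mahalanobis distances form the matrix $D$.

**Lemma A.2** (Mourtada, 2023, Theorem 4.1). *If $D$ and $D'$ are distance matrices and $D\le D'$ entrywise, then $R(D')\le R(D)$.*

*Proof.* We include the argument for completeness. We have $K\{1-R(D)\}=E\max_k\exp(G_k-\frac12\operatorname{Var}G_k)$, where $G$ is centered normal with $\operatorname{Var}(G_i-G_j)=D_{ij}$. Replace $\max_ke^{w_k}$ by $H(w)=(\sum_ke^{qw_k})^{1/q}$ with $q>1$. Then $\sum_j\partial_{ij}H=\partial_iH$, and $\partial_{ij}H\le0$ for $i\ne j$. Along the linear interpolation of the two covariance matrices, Gaussian integration by parts gives the derivative
$$-\tfrac14\sum_{i\ne j}(D'_{ij}-D_{ij})\,E\,\partial_{ij}H\ge0.$$
Let $q\to\infty$. ∎

### A.2 Proofs of Theorems 3.2 and 3.1

Choose points $\nu_k$ and $\omega_k$ in $\mathbb R^K$ with distance matrices $D$ and $F$. Let $f_k$ and $g_k$ be the densities of $N(\nu_k,I)$ and $N(\omega_k,I)$. Write $P_k,E_k$ for probability and expectation under $f_k$, and put $a_k(x,y)=f_k(x)g_k(y)$. By Lemma A.2,
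$$KR_{OPT}\ge KR(D+F)=\iint\Big(\sum_ka_k-\max_ka_k\Big)dx\,dy.\tag{A.1}$$

*Step 1: a partition of the error event.* For $i\ne k$, set
$$e_{ki}=\frac{\nu_i-\nu_k}{\sqrt{D_{ki}}},\qquad z_{ki}(x)=e_{ki}^T(x-\nu_k),\qquad c_{ki}=\frac{\sqrt{D_{ki}}}2-\frac\eta{\sqrt{D_{ki}}}.$$
Let $A_{ki}$ be the set on which $z_{ki}\ge c_{ki}$ and $i$ is the smallest index maximizing $z_{kj}-c_{kj}$ over $j\ne k$. For fixed $k$, these sets partition $\bigcup_{j\ne k}\{z_{kj}\ge c_{kj}\}$.

Under class $k$, the centered vector $(W_j-W_k)_{j\ne k}$ has the law of $(\sqrt{D_{kj}}z_{kj})_{j\ne k}$ under $P_k$. The assumption on the means therefore gives
$$KR_T\le\sum_k\sum_{i\ne k}P_k(A_{ki}).\tag{A.2}$$

*Step 2: a forest.* Given $x$, join $k$ to $i$ whenever $x\in A_{ki}$ and $f_i(x)>f_k(x)$. Each vertex has at most one neighbor with a larger value of $f$. The graph is a forest, because a vertex minimizing $f$ on a cycle would have two such neighbors.

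Root each tree at a vertex with the largest $a_k$, and charge each edge to its endpoint farther from the root. This shows that
$$\sum_{\text{edges }\{k,i\}}\min(a_k,a_i)\le\sum_ka_k-\max_ka_k.$$
Substitution in (A.1) gives
$$KR_{OPT}\ge\sum_k\sum_{i\ne k}E_k[1_{A_{ki}}w_{ki}],\tag{A.3}$$
where
$$w_{ki}(x)=1\{f_i(x)>f_k(x)\}\int\min\Big\{g_k(y),\frac{f_i(x)}{f_k(x)}g_i(y)\Big\}dy.$$
The reflection $(x,y)\mapsto(\nu_k+\nu_i-x,\ \omega_k+\omega_i-y)$ interchanges $f_k$ with $f_i$ and $g_k$ with $g_i$. Hence
$$E_kw_{ki}=\tfrac12\iint\min(a_k,a_i)=Q(D_{ki}+F_{ki}).$$

*Step 3: positive correlation.* We have $f_i/f_k=\exp(\sqrt{D_{ki}}z_{ki}-D_{ki}/2)$. Thus $w_{ki}$ is a nondecreasing function of $z_{ki}$ that vanishes for $z_{ki}<c_{ki}$.

Replacing $x$ by $x+te_{ki}$ with $t\ge0$ raises $z_{ki}$ by $t$ and every $z_{kj}$ by at most $t$. This shift maps $A_{ki}$ into itself. The component of $x$ orthogonal to $e_{ki}$ is independent of $z_{ki}$. Therefore $P_k(A_{ki}\mid z_{ki})$ is also nondecreasing, and it vanishes for $z_{ki}<c_{ki}$.

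Two nondecreasing functions of a real random variable have nonnegative covariance. Applying this conditionally on $z_{ki}\ge c_{ki}$, we obtain
$$E_k[1_{A_{ki}}w_{ki}]\ge P_k(A_{ki})\,\frac{Q(D_{ki}+F_{ki})}{\Phi(-c_{ki})}.$$
Together with (A.2) and (A.3), this proves Theorem 3.2.

For Theorem 3.1, whiten so that $\Sigma=I$, and let $\Pi$ be the orthogonal projection onto the column space of $B$. Use the scores
$$W_k=(\Pi\mu_k)^Tx-|\Pi\mu_k|^2/2+\xi_k,$$
with independent $\xi_k\sim N(0,\eta)$. This rule uses $x$ only through $B^Tx$, so its error is at least $R_B$. Theorem 3.2 applies with $D_{ij}=M_{ij}(B)+2\eta$ and $F_{ij}=|(I-\Pi)\delta_{ji}|^2$. Let $\eta\downarrow0$, noting that $\eta/\sqrt{D_{ij}}\le\sqrt\eta$. ∎

### A.3 Proof of Theorem 4.1

The assumption $\varepsilon\le1$ gives $\lambda\sqrt M\le1/16$. With probability at least $1-e^{-u}$, all columns $b,b'$ of $B$ and all $k$ satisfy
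$$|b^T(\bar y_k-\mu_k)|\le\lambda/2,\qquad |b^T(\widehat\Sigma-\Sigma)b'|\le\lambda^2.\tag{A.4}$$
To see this, first normalize the directions by $\Sigma$. Normal tails, Bernstein's inequality and a union bound over at most $2K^4$ events bound the two errors by $C\sqrt{u/m}$ and $C\sqrt{u/(Km)}$. For large $C_0$, renormalizing by $\widehat\Sigma$ changes these bounds by a factor of at most two. We work on the event (A.4).

Put $A=\Sigma^{1/2}B$ and $\alpha_k=\Sigma^{-1/2}(\mu_k-\mu_1)$. Each column of $A$ has norm at least $0.9$. Since $\psi'\ge1/8$, we have $M_{ij}-M_{ij}(b_{ij})\le8\log\rho$.

*Step 1: the size of $\eta$.* Fix $k$. For $0\le l\le L$, let $V_l$ be the minimum in (4.1) plus $|\alpha_k|^2/2$. On the feasible set, the objective shifted by this constant differs from
$$\tfrac12|\alpha_k-A\theta|^2+\lambda_l\|\theta\|_1$$
by at most $\frac32\lambda\|\theta\|_1$. Since $\lambda_0\ge2\lambda$, it follows that $V_0\ge0$.

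The coefficient vector that projects $\alpha_k$ onto $\Sigma^{1/2}b_{1k}$ has $\ell_1$ norm at most $\sqrt M/0.9$, so it is feasible. For $k=1$ use the zero vector. This gives $V_L\le4\log\rho+2\lambda_L\sqrt M$.

Using $\theta_k^l$ at level $l-1$ gives $V_{l-1}\le V_l-\lambda_l\|\theta_k^l\|_1/2$. Summing over $l$, we find
$$\sum_{l=1}^L\lambda_l\|\theta_k^l\|_1\le8\log\rho+4\lambda_L\sqrt M=L\varepsilon.$$
Consequently,
$$\eta\le\varepsilon,\qquad \|\theta_k^l\|_1\le\frac1{4\lambda},\qquad \frac1L\sum_l\|\theta_k^l\|_1\le\frac\eta{4\lambda}.\tag{A.5}$$

*Step 2: approximate orthogonality.* By (A.5), the constraint in (4.1) is inactive. The optimality conditions and (A.4) imply
$$\|A^T(\alpha_k-A\theta_k^l)\|_\infty\le2\lambda_l.\tag{A.6}$$
In $\mathbb R^{pL}$ define
$$\nu_k=L^{-1/2}(A\theta_k^l)_{l\le L},\qquad r_k=L^{-1/2}(\alpha_k-A\theta_k^l)_{l\le L},\qquad N_{ij}=|\nu_i-\nu_j|^2.$$
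By (A.6), $|\nu_j^Tr_k|\le2\eta$ for all $j,k$. The points $\nu_k+r_k$ have distance matrix $(M_{ij})$, so
$$\big|M_{ij}-N_{ij}-|r_i-r_j|^2\big|\le16\eta.\tag{A.7}$$
Projecting onto $\Sigma^{1/2}b_{ij}$ and using (A.6) gives $|A(\theta_i^l-\theta_j^l)|\ge\sqrt{M_{ij}(b_{ij})}-5\lambda_l$. The square of the left side is therefore at least $M_{ij}(b_{ij})-10\lambda_l\sqrt M$. Since $L^{-1}\sum_l\lambda_l\le2^{L+2}\lambda$,
$$N_{ij}\ge M_{ij}(b_{ij})-5\varepsilon.\tag{A.8}$$

*Step 3: the scores.* By (A.4) and (A.5), the mean of $W_j$ under class $k$ is within $\eta/8$ of $\nu_j^T\{\nu_k+r_k-(\nu_j+r_j)/2\}$. It is thus within $25\eta/8$ of $\nu_j^T\nu_k-|\nu_j|^2/2$. Hence
$$E(W_i-W_j\mid\text{class }i)\ge N_{ij}/2-25\eta/4.$$
If the covariance of $\xi$ were defined with $\Sigma$, then $D_{ij}=\operatorname{Var}(W_i-W_j)$ would equal $N_{ij}+2\eta$. Using $\widehat\Sigma$ changes it by at most
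$$2\lambda^2L^{-1}\sum_l\|\theta_i^l-\theta_j^l\|_1^2\le\eta/2.$$
Thus $N_{ij}+\eta\le D_{ij}\le N_{ij}+3\eta$, and the mean difference above is at least $D_{ij}/2-8\eta$.

For $i\ne j$ put $F_{ij}=|r_i-r_j|^2+15\eta$. This defines a distance matrix, because the constant term comes from a regular simplex. By (A.7),
$$M_{ij}\le D_{ij}+F_{ij}\le M_{ij}+34\eta.$$
Apply Theorem 3.2 with $8\eta$ in place of $\eta$. Lemma A.1, (A.8) and $D_{ij}\ge\eta$ give
$$\Phi\big(-\sqrt{D_{ij}}/2+8\eta/\sqrt{D_{ij}}\big)\le e^{12\sqrt\varepsilon}Q(D_{ij})\le e^{13.8\sqrt\varepsilon}Q(M_{ij}(b_{ij})),$$
while $Q(D_{ij}+F_{ij})\ge e^{-7.2\sqrt\varepsilon}Q(M_{ij})$. The theorem follows. ∎

### A.4 Proof of Theorem 4.2

Let $w=\sqrt m/M\to\infty$, $u=\log(Kw)$ and $L=\lceil(\log w)/4\rceil$. If $\log K\le\sqrt m$, then $\lambda^2M\le C(1+\log w)/w$. Hence $\varepsilon=o_p(1)$, and Theorem 4.1 applies conditionally on the directions.

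Suppose instead that $\log K>\sqrt m$. Let $\Lambda_k$ be the likelihood ratio of class $k$ to class 1. Taking expectations under class 1,
$$1-R_{OPT}=K^{-1}E\max_k\Lambda_k\le K^{-1}\Big(\sum_kE\Lambda_k^2\Big)^{1/2}\le(e^M/K)^{1/2}\to0.$$
Every rule then has ratio $1+o(1)$, and $\rho\ge1$. ∎

### A.5 Proof of Theorem 5.1

We reduce each pair to a sparse regression and use the progressive mixture method (Yang and Barron, 1999; Catoni, 2004). For isotropic designs, the constant 2 below is known from Su and Candès (2016).

**Lemma A.3.** *Observe $N$ independent copies of $g=\theta^TX+\sigma e$ and $X$, where $X\sim N_p(0,\Omega)$ and $e\sim N(0,1)$ are independent, $\Omega$ is positive definite, $\sigma>0$ and $\|\theta\|_0\le s$. Suppose that $p/s\to\infty$, $S'\ge s\log(p/s)$, $S'=o(N)$ and $1\le x=o(S')$. There is an estimator, depending only on the data and $(s,S',x)$, such that with probability at least $1-Ce^{-x}$,*
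$$|\hat\theta-\theta|_\Omega^2\le(2+o(1))\,\sigma^2S'/N,$$
*uniformly in $(\theta,\Omega,\sigma)$.*

*Proof.* Let $\Lambda\to\infty$ so slowly that $\Lambda^2S'/N\to0$, $\Lambda x/S'\to0$ and $\log\Lambda=o(\log(p/s))$.

*Step 1: a finite set of candidates.* Reserve $N_0=\lceil N/\sqrt\Lambda\rceil$ observations, and let $\widehat\Omega$ be their empirical second moment matrix of $X$. Put $\zeta=C\sqrt{S'/N_0}$. Apply the standard bound for Gaussian sample covariance matrices and a union bound over sets $J$ of $2s$ coordinates. With probability at least $1-Ce^{-S'}$, the empirical second moment matrix of every whitened vector $(e,X_J)$ is within $\zeta$ of the identity in operator norm. Condition on reserved observations with this property.

Let $\theta^0$ be the least squares estimator over $s$-sparse vectors. Comparing its residual sum of squares with that of $\theta$ gives $|\theta^0-\theta|_\Omega\le3\zeta\sigma$. Let $\tilde\sigma^2$ be its average squared residual divided by $1-\zeta$. Then $a=\sigma^2/\tilde\sigma^2\in[1-o(1),1]$.

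For each support of size $s$, consider the vectors $v$ on that support with $|v-\theta^0|^2_{\widehat\Omega}\le\Lambda\tilde\sigma^2S'/N$. Cover this set, in the same norm, by at most $(1+2\Lambda)^s$ of its points at squared radius $\tilde\sigma^2S'/(\Lambda N)$. The union $\mathcal N$ of these nets satisfies $\log|\mathcal N|\le(1+o(1))S'$.

Write $h(v)=\Omega^{1/2}(v-\theta)/\sigma$. Since $\zeta^2=o(\Lambda S'/N)$, every $v\in\mathcal N$ has $|h(v)|\le r:=2\sqrt{\Lambda S'/N}$. Also, some $v_0\in\mathcal N$ has $|h(v_0)|^2\le2S'/(\Lambda N)$.

*Step 2: aggregation.* Number the remaining observations $t=1,\dots,N_1$, where $N_1\sim N$. Define probabilities on $\mathcal N$ by
$$\pi_t(v)\propto\exp\Big\{-\sum_{t'<t}(g_{t'}-v^TX_{t'})^2/(2\tilde\sigma^2)\Big\}.$$
Let $\hat\theta$ be the average over $t$ of their means, and put $\bar h_t=\sum_v\pi_t(v)h(v)$. Set
$$U_t(v)=h(v)^T\Omega^{-1/2}X_t,\qquad w_t(v)=a\{e_tU_t(v)-U_t(v)^2/2\},\qquad Y_t=\log\sum_v\pi_t(v)e^{w_t(v)}.$$
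The sum of the $Y_t$ telescopes, so
$$\sum_t\{Y_t-w_t(v_0)\}\ge-\log|\mathcal N|.\tag{A.9}$$

Let $\bar U_t=\sum_v\pi_t(v)U_t(v)$ and $y(v)=-a\bar U_t\{U_t(v)-\bar U_t\}$. Integrate first over $e_t$. Jensen's inequality and $a\le1$ give
$$E_{e_t}Y_t\le\log E_{e_t}e^{Y_t-\bar U_te_t}\le-(a-\tfrac12)\bar U_t^2+\log\sum_v\pi_t(v)e^{y(v)}.$$
Since $y$ has $\pi_t$-mean zero, the last term is at most $\sum_v\pi_t(v)\{e^{y(v)}-1-y(v)\}$. Given the past, each $y(v)$ is a product of two centered normal variables with standard deviations at most $r$ and $2r$. As $r\to0$, it follows that
$$E(Y_t\mid\text{past})\le-(a-\tfrac12)|\bar h_t|^2+Cr^4.$$

For $q\ge1$, Jensen's inequality gives $e^{q|Y_t|}\le\sum_v\pi_t(v)e^{q|w_t(v)|}$. Thus $Y_t-w_t(v_0)$ has conditional subexponential norm at most $Cr$. Combine the martingale Bernstein inequality with (A.9). With probability at least $1-e^{-x}$,
$$(a-\tfrac12)\sum_t|\bar h_t|^2\le\log|\mathcal N|+\tfrac12N|h(v_0)|^2+CNr^4+Cr(\sqrt{Nx}+x)\le(1+o(1))S'.$$
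Finally, $|h(\hat\theta)|^2\le N_1^{-1}\sum_t|\bar h_t|^2$ by convexity. ∎

We now prove the theorem. Orthonormal within-class contrasts provide $N=K(n_1-1)\sim n$ independent vectors $w_1,\dots,w_N\sim N(0,\Sigma)$, independent of the sample means $\bar x_k$. Fix a pair $i<j$ and draw an independent $g\sim N(0,I_N)$. Put
$$N'=N+2\sqrt{2MN}+4M,\qquad \kappa^2=\frac{n_1}{2N'}\sim\frac1{2K},\qquad c=\min\big(1,|g|/\sqrt{N'}\big).$$
The chi-square tail bound gives $P(|g|^2>N')\le e^{-2M}$.

Replace $w_1$ by $c\sqrt{n_1/2}\,(\bar x_j-\bar x_i)+\sqrt{1-c^2}\,w_1$. Then mix the $N$ vectors by an orthogonal matrix with first column $g/|g|$. Given $g$ with $|g|^2\le N'$, the resulting vectors $X_t$ are independent $N(\kappa g_t\delta_{ji},\Sigma)$.

Up to total variation $e^{-2M}$, the pairs $(g_t,X_t)$ therefore follow the model of Lemma A.3, with
$$\Omega=\Sigma+\kappa^2\delta_{ji}\delta_{ji}^T,\qquad \sigma^2=(1+\kappa^2M_{ij})^{-1},\qquad \theta=\kappa\sigma^2\beta_{ji}.$$
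Apply the lemma with $x=2M$ and $S'=S+\sqrt{Mn/(K+M)}$. Our assumptions give $M=o(S')$, $S'=o(N)$ and $(K+M)(S'-S)/n\to0$. Let $b_{ij}=\hat\theta$, or any nonzero vector if $\hat\theta=0$.

The best predictor of $g_t$ from $b^TX_t$ has mean squared error $\{1+\kappa^2M_{ij}(b)\}^{-1}$. Hence
$$\frac1{1+\kappa^2M_{ij}(b_{ij})}\le\sigma^2+|\hat\theta-\theta|_\Omega^2\le\frac{1+(2+o(1))S'/N}{1+\kappa^2M_{ij}}.$$
Rearranging gives $M_{ij}-M_{ij}(b_{ij})\le(\kappa^{-2}+M_{ij})(2+o(1))S'/N$, which is the required bound. The total failure probability over all pairs is at most $CK^2e^{-2M}\le Ce^{-M}$. ∎

### A.6 Proof of Theorem 5.2

For (a), we may pass to a subsequence along which $4KS/n\to\tau$ and $2MS/n\to\omega$, both finite. Put $D_*=\max(c_1,\tau)$. We must show that
$$\mathcal R_n\to\mathcal R_*:=\max\{Q(D_*-\tau)/Q(D_*),\ e^{(\tau+\omega)/8}\}.$$

**Upper bound.** Reserve $m=\lceil(n/K)\{M^2(K+M)/n\}^{1/2}\rceil$ observations per class for calibration. Then $m=o(n/K)$, $M^2/m\to0$ and $M^3/(Km)\to0$. With $u=M$ we get $\lambda\sqrt M\to0$. Choose $L\to\infty$ with $2^L\lambda\sqrt M\to0$.

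Apply Theorem 5.1 to the remaining observations. On its event,
$$\log\rho\le\sup_{c_1\le D\le M}\Big\{\psi(D)-\psi\big((D-\tau-\omega D/M-o(1))_+\big)\Big\}.$$
Along a sequence $D\to\infty$, the expression in braces has upper limit at most $(\tau+\omega)/8$, by Lemma A.1. Along a sequence with finite limit $D$, it tends to $\psi(D)-\psi((D-\tau)_+)$. This function increases on $[0,\tau]$ and is nonincreasing afterwards, so on $[c_1,\infty)$ it is largest at $D_*$. Thus $\rho\le\mathcal R_*+o(1)$.

By Theorem 4.1, $R_{CAL}/R_{OPT}\le\mathcal R_*+o(1)$ outside an event of probability $Ce^{-M}$. The errors in any two classes sum to at least $2Q(M)$, so $R_{OPT}\ge Q(M)$. The exceptional event therefore contributes at most $Ce^{-M}/Q(M)\to0$ to the expected ratio.

**Lower bound.** We choose $d>0$ and a constant $\ell>0$ in one of two ways.

- (i) If $\tau>0$, take $\ell^2<\tau$ and $d^2=D_*-\ell^2$.
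- (ii) If $\omega>0$, fix $0<\epsilon<1$ and take $d^2=(1-\epsilon)M$ and $\ell^2<\tau+(1-\epsilon)\omega$. In this case $K=O(M)$, because $\tau<\infty$.

In both cases,
$$\frac{n\ell^2}{2S(2K+d^2)}\to\vartheta\in(0,1).\tag{A.10}$$
Put $t=\ell d/(2K+d^2)$. Then $t^2=O(S/n)\to0$.

*Step 1: the prior.* We use the independent blocks prior of sparse normal mean estimation (see Johnstone, 2019). Among coordinates $2,\dots,p$, take $s-3$ disjoint blocks of size $q=\lfloor(p-1)/(s-3)\rfloor$. Let $v$ have one entry $(s-3)^{-1/2}$ in each block, at independent uniform positions, and zeros elsewhere. With $e_k$ the coordinate vectors, set
$$\alpha_1=-\alpha_2=\tfrac12(de_1+\ell v),\qquad \alpha_k=\sqrt{M/4}\,e_2+\sqrt{M/2}\,e_k\quad(3\le k\le K),$$
$$H=I+tve_1^T,\qquad \Sigma^{-1}=H^TH,\qquad \mu_k=H^{-1}\alpha_k.$$
Each $\beta_{ji}=H^T(\alpha_j-\alpha_i)$ has at most $s$ nonzero entries, and $\Sigma-I\to0$ in operator norm. We have $M_{12}=d^2+\ell^2$, $M_{jk}=M$ for distinct $j,k\ge3$, and
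$$M_{ik}=\tfrac34M+\tfrac14M_{12}+O(\sqrt M)\qquad(i\le2<k).$$
Thus these parameters lie in $\Theta$ for large $n$.

Every other squared distance eventually exceeds $M_{12}$ by at least $0.7M$ in case (i), and by at least $\epsilon M/2$ in case (ii). Use $\psi'\ge1/8$, together with $M\ge25\log K$ in case (i) and $K=O(M)$ in case (ii). The union bound gives, uniformly in $v$,
$$KR_{OPT}\le\sum_{i\ne j}Q(M_{ij})\le(2+o(1))\,Q(d^2+\ell^2).\tag{A.11}$$

*Step 2: the posterior.* Put $\sigma_1=1$, $\sigma_2=-1$ and $\sigma_k=0$ for $k\ge3$. In class $k$, the first coordinate is $x_1\sim N(\sigma_kd/2,1)$, whatever $v$ is. Given $x_1$, the other coordinates are normal with identity covariance and mean $(\sigma_k\ell/2-tx_1)v$, plus a known vector if $k\ge3$.

Let $J$ be the sum of $(\sigma_k\ell/2-tx_1)^2$ over the training sample. Then
$$EJ=\frac{n(\ell-td)^2}{2K}+nt^2=\frac{n\ell^2}{2K+d^2}.$$
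Since $J/t^2$ is noncentral chi-square with $n$ degrees of freedom, $J/EJ\to1$ in probability. Given the first coordinates, a sufficient statistic for $v$ is $U\sim N(\sqrt Jv,I)$. Its nonzero means equal $a=\sqrt{J/(s-3)}$, and (A.10) gives $a^2/(2\log q)\to\vartheta$ in probability.

Within a block, the posterior weights are proportional to $e^{aU_j}$. At the true position $U_j=a+O_p(1)$, whereas the largest other coordinate is $(1+o_p(1))\sqrt{2\log q}$. Since $0<\vartheta<1$, the posterior weight of the true position tends to zero in probability.

It follows that $E\,v^Tv'\to0$, where $v,v'$ are conditionally independent posterior draws. As $0\le v^Tv'\le1$, the variable
$$\chi(\mathbf X)=E\big[\exp\{(1+\ell/2)^2\,v^Tv'\}-1\mid\mathbf X\big]$$
satisfies $E\chi\to0$.

*Step 3: the error of an arbitrary rule.* Fix a rule $T$ and $0<\eta<1$. Given $\mathbf X$, let $G$ be the set of $v$ for which the errors of $T$ in classes 1 and 2 sum to at most $2(1-\eta)Q(d^2)$. Suppose that its posterior probability $\pi(G)$ is positive. Let $q_1,q_2$ be the two class densities averaged over the posterior conditioned on $G$.

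For $|x_1|\le1/t$ we have $|\sigma_k\ell/2-tx_1|\le1+\ell/2$. The chi-square divergence of a mixture of $N(cv,I)$ from $N(0,I)$ is $Ee^{c^2v^Tv'}-1$. Hence, under $q_1$ and under $q_2$, the conditional law of the remaining coordinates has divergence at most $\chi/\pi(G)^2$ from $N(0,I)$. The total variation distance between these two conditional laws is therefore at most $\sqrt\chi/\pi(G)$.

The two errors of any rule under $q_1,q_2$ sum to at least $\int\min(q_1,q_2)$. Thus
$$2(1-\eta)Q(d^2)\ge\int\min(q_1,q_2)\ge\Big(1-\frac{\sqrt\chi}{\pi(G)}\Big)\int_{-1/t}^{1/t}\phi(|x_1|+d/2)\,dx_1.$$
The last integral is $(2-o(1))Q(d^2)$, because $t\to0$. So $\pi(G)\le2\sqrt\chi/\eta$ for large $n$, and $P(v\in G)\to0$. By (A.11), with probability tending to one under the prior,
$$\frac{R_T(\mathbf X)}{R_{OPT}}\ge(1-\eta-o(1))\,\frac{Q(d^2)}{Q(d^2+\ell^2)},\tag{A.12}$$
uniformly over rules $T$.

In case (i), the last fraction tends to $Q(D_*-\tau)/Q(D_*)$ as $\ell^2\uparrow\tau$. In case (ii), its limit in $n$ is $e^{\ell^2/8}$, which can be made arbitrarily close to $e^{(\tau+\omega)/8}$. If $\tau=0$, the first term of $\mathcal R_*$ equals one. If $\omega=0$, the second term is at most the first, since $\psi'\ge1/8$. Hence $\liminf\mathcal R_n\ge\mathcal R_*$ in all cases, which proves (a).

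**Parts (b) and (c).** Increasing $n$ preserves Condition 1, and a rule may ignore the additional observations. If $(K+M)S/n\to\infty$, we may therefore increase $n$ until $\tau+\omega$ takes any prescribed finite positive value. Part (a) then gives (b).

If $(K+M)S/n\to0$, part (a) gives a rule whose expected ratio tends to one uniformly. The ratio is at least one, so Markov's inequality gives uniform asymptotic optimality. Otherwise, pass to a subsequence and increase $n$ if necessary so that $0<\tau+\omega<\infty$. Then (A.12) rules out uniform asymptotic optimality.

Finally, the upper bound uses no eigenvalue condition, and the covariance matrices in the lower bound approach the identity. This proves the last assertion. ∎
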